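# Existence and nonexistence of the minimal σ-field for flexible sufficient dimension reduction

Claude

*Autonomous unpublished manuscript*

**Abstract:** Flexible Sufficient Dimension Reduction (FSDR) replaces the predictors by linear combinations of their univariate transformations. The main theorem of Guo, Hou and Zhu (2022) asserts that, under mild conditions, one FSDR σ-field is contained in all the others. We show that this assertion fails, already in their leading example, and we replace it by an exact result. Suppose that the predictor distribution is equivalent to the product of its marginals, and that transformations which are added together have positive densities on intervals. Then the minimal FSDR σ-field exists if and only if each predictor has at most one additive scale up to affine maps. No smoothness is needed. For analytic regressions, and for a class of monotone continuously differentiable ones, we determine all obstructions to existence: periodicity, location–scale invariance and Möbius invariance. Finally, we show that the minimal σ-field exists for almost every polynomial link.

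**MSC2020 subject classifications:** Primary 62B05; secondary 62J02.

**Keywords and phrases:** Sufficient predictor, univariate transformation, identifiability, additive scale, Lie algebra.

## 1. Introduction

A regression of a response $Y$ on many predictors $X=(X_1,\ldots,X_p)^T$ becomes more tractable when $X$ can be compressed without losing information about $Y$. Sufficient Dimension Reduction (SDR), introduced by Li [9], looks for a matrix $B$ with $Y\perp\!\!\!\perp X\mid B^TX$. If $X$ has a positive density on a convex set, there is a smallest such column space, the central subspace [1].

Further compression is possible when each predictor is first transformed. Wang et al. [11] used monotone transformations, and Wang and Zhu [12] considered the flexible model
$$Y\perp\!\!\!\perp X\mid B^T\phi(X),\qquad \phi(X)=(\phi_1(X_1),\ldots,\phi_p(X_p))^T.\tag{1}$$
Building on the σ-field formulation of Lee et al. [8], Guo, Hou and Zhu [5] compared solutions of (1) through the *FSDR σ-fields* $\sigma_{B,\phi}=\sigma(B^T\phi(X))$. Their main result, Theorem 2 of [5], states that a certain class $\mathcal A$ of these σ-fields has a *minimal* member, meaning one contained in every member.

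Consider their running example,
$$Y=\frac{X_1^2}{\sin X_2+X_3^2+2}+\epsilon,\tag{2}$$
where $X$ has a positive density and $\epsilon$ is independent Gaussian noise. It satisfies both assumptions of that theorem. One sufficient predictor is $(X_1^2,\ \sin X_2+X_3^2)$. Another is
$$(S_1,S_2)=\big(\log(\sin X_2+2)-\log X_1^2,\ \ \log X_3^2-\log X_1^2\big),$$
because the regression function equals $1/(e^{S_1}+e^{S_2})$. Both σ-fields belong to $\mathcal A$, and we shall see that no FSDR σ-field is contained in both. Theorem 2 of [5] is therefore false as stated. Its proof uses Zorn's lemma, which gives an element with nothing below it, but not an element below all others.

In this article we determine when the minimal σ-field exists. We give a necessary and sufficient condition for measurable regressions, under which we also identify the generating pairs. For smooth regressions we classify the ways in which the condition can fail, although the competing transformations are only assumed to be Borel. We then show that failure is exceptional.

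The closest earlier work is [5]. We use its partition of the indices, and our Proposition 1 is a measure-theoretic form of its Lemmas 1 and 2. For a single additive index, uniqueness of the transformations up to affine maps is classical under suitable conditions [2, 6]. The affine and Möbius groups come from Lie's classification of local actions on the line, and their role as local symmetries of smooth webs was studied by Dufour [3]. Our regularity argument follows the general scheme for functional equations described by Járai [7], and is related to the rigidity of webs under homeomorphisms [4]. What is added here is the passage from measurable, possibly noninjective transformations to a global existence criterion.

Section 2 gives the existence criterion. Section 3 contains the classification, the genericity result and examples. Section 4 discusses limitations, and all proofs are in Appendix A.

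## 2. Existence of the minimal FSDR σ-field

All transformations are Borel, and σ-fields are compared modulo null sets. "Is a function of" means "is almost surely a Borel function of". Fix a Borel map $m$, with finitely or countably many real components, such that $m(X)$ generates the same σ-field as the conditional distribution of $Y$ given $X$. In an additive noise model, $m$ can be the regression function. Then (1) holds exactly when $m(X)$ is a function of $B^T\phi(X)$; see also [8, 13]. The domination assumption of [5] will not be needed.

**Assumption 1.** *The measures $P_X$ and $P_{X_1}\otimes\cdots\otimes P_{X_p}$ have the same null sets.*

Any positive density on a bounded or unbounded box qualifies, and discrete predictors are allowed.

Write $X_{-j}$ for $X$ without its $j$th entry. Call $j$ *active* if $m(X)$ is not a function of $X_{-j}$. Regard $m$ as a function of $(x_j,x_{-j})$. The map $s\mapsto m(s,\cdot)$ is Borel for the topology of convergence in measure, so there is a real Borel function $\zeta_j$ such that
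$$\zeta_j(s)=\zeta_j(s')\iff m(s,\cdot)=m(s',\cdot)\ \text{ almost everywhere}.$$

Following [5], put $\mathcal I_B=\{i:e_i\in span(B)\}$ and $\mathcal K_B=\{k:B^Te_k=0\}$, and let $\mathcal J_B$ contain the remaining indices. Without changing $\sigma_{B,\phi}$, we always take $B$ of full column rank and $\phi_j(X_j)$ nondegenerate for $j\notin\mathcal K_B$.

An *interval variable* is a random variable whose law is equivalent to Lebesgue measure on an open interval, called its range. A pair $(B,\phi)$ satisfying (1) is *regular* if $\phi_j(X_j)$ is an interval variable for each $j\in\mathcal J_B$. Let
$$\mathcal R=\{\sigma_{B,\phi}:(B,\phi)\text{ is regular}\}.$$
Any $C^1$ transformation with almost everywhere nonzero derivative takes interval variables to interval variables. In particular, both pairs displayed for (2) are regular.

The class $\mathcal A\supseteq\mathcal R$ of [5] asks only that the support of $\phi_j(X_j)$ be an interval for $j\in\mathcal J_B$. That is too weak to define a dimension. By Mycielski's theorem [10], there is a set of reals, linearly independent over $\mathbb Q$, that contains a Cantor set in every open interval. Two disjoint parts of it carry atomless laws with support $[0,1]$. If $\phi_1,\phi_2$ are their quantile functions and $X$ is uniform on the unit square, then $\phi_1(X_1)+\phi_2(X_2)$ determines $X$. Regular pairs do not have this defect.

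**Proposition 1.** *Suppose Assumption 1 holds, $(C,\psi)$ is regular, and $(B,\phi)$ is any pair with $\sigma_{B,\phi}\subseteq\sigma_{C,\psi}$. Then $\mathcal K_C\subseteq\mathcal K_B$, and $\phi_j(X_j)$ is a function of $\psi_j(X_j)$ for $j\notin\mathcal K_B$. For $j\in\mathcal J_C\setminus\mathcal K_B$ this function is affine, with slope $\alpha_j\ne0$. Setting the other $\alpha_j$ equal to one,*
$$span(\mathrm{diag}(\alpha)B)\subseteq span(C).$$

Hence all regular generating pairs of a member of $\mathcal R$ have the same rank, which we call its dimension.

An *additive scale* of an active predictor $X_j$ is a variable $\phi_j(X_j)$ that occurs in a regular pair with $j\in\mathcal J_B$. Two scales are *equivalent* if one is an affine function of the other.

**Theorem 2.** *Under Assumption 1, $\mathcal R$ has a minimal member if and only if, for every active predictor, any two of its additive scales are equivalent. If this condition fails, then no FSDR σ-field, regular or not, is contained in all members of $\mathcal R$. In particular, $\mathcal A$ then has no minimal member.*

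In (2), $X_3^2$ and $\log X_3^2$ are inequivalent scales. By Proposition 1, an FSDR σ-field below both displayed σ-fields would have a transformation of $X_3$ that is affine in each of them. This proves the claim in Section 1.

When the minimal σ-field exists, it has the properties sought in Theorems 2 and 3 of [5].

**Theorem 3.** *Suppose Assumption 1 holds and $\mathcal R$ has a minimal member. This member has a regular generating pair $(B^*,\phi^*)$ such that $\mathcal K_{B^*}$ is the set of inactive indices, $\mathcal J_{B^*}$ is the set of indices having an additive scale, and $\sigma(\phi_j^*(X_j))=\sigma(\zeta_j(X_j))$ for active $j$.*

*Let $(C,\psi)$ be regular. Normalize it, by affine changes of the $\psi_j$ and the corresponding rescaling of rows, so that $\psi_j=\phi_j^*$ for active $j\in\mathcal J_C$. Then*
$$span(B^*)\subseteq span(C),\qquad \sigma(\phi_j^*(X_j))\subseteq\sigma(\psi_j(X_j))\ \text{ for active }j.\tag{3}$$
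*Thus the minimal σ-field has the smallest dimension. It is generated by $(C,\psi)$ exactly when all inclusions in (3) are equalities.*

## 3. Obstructions to existence

### 3.1. Classification

In this subsection inactive predictors are discarded. A *chart* $(W,F)$ consists of interval variables $W_j$, each a function of $X_j$, and a map $F$ on the product of their ranges, subject to three requirements: $m(X)=F(W)$, each component $F^r$ is $C^1$, and $\partial_jF\ne0$ almost everywhere for every $j$.

**Assumption 2.** *There is a chart satisfying one of the following.*

*(a) Every $F^r$ is real analytic.*

*(b) For each $j$ there is an $r$ such that $F^r(\cdot,w_{-j})$ is strictly monotone for a set of $w_{-j}$ of positive measure.*

In case (a), the requirement on $\partial_jF$ is automatic. The maps $X_j\mapsto W_j$ need not be continuous or injective.

A *shift system* is a nonempty family $(U_j)_{j\in J}$ of interval variables, each a function of an active $X_j$, such that $m(X)$ is a function of the differences $U_j-U_l$ and of $X_{J^c}$. The additive scales are exactly the members of shift systems (Appendix A.2). Let $I_j$ be the range of $U_j$, and write $m(X)=G(U_J;X_{J^c})$. We shall prove that under Assumption 2 the *link* $G$ can be taken $C^1$ in $u_J$.

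Consider the following properties. Each is required for almost every value of $X_{J^c}$, with constants that do not depend on that value.

- **(P) Periodicity.** For some $j\in J$ and some finite $\omega$ with $0<\omega\le|I_j|$, the link extends to a continuous map on $\mathbb R\times\prod_{l\in J\setminus\{j\}}I_l$ with period $\omega$ in $u_j$.
- **(L) Location–scale invariance.** For some real vector $b\ne0$, $\ \sum_{j\in J}b_je^{-u_j}\partial_jG=0$.
- **(M) Möbius invariance.** $\sum_{j\in J}e^{\mathrm iu_j}\partial_jG=0$.

Property (L) says that the link is locally invariant under $z\mapsto\lambda z+tb$, where $z_j=e^{u_j}$. Property (M) says that it is locally invariant under Möbius transformations of the circle applied simultaneously to the points $e^{\mathrm iu_j}$.

**Theorem 4.** *Under Assumptions 1 and 2, $\mathcal R$ has a minimal member if and only if no shift system satisfies (P), (L) or (M). Under Assumption 2(b), (P) may be omitted.*

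### 3.2. A checkable condition and generic links

Let $B$ be a $p\times d$ matrix of rank $d$, let $g:\mathbb R^d\to\mathbb R$ be real analytic, and put $F(w)=g(B^Tw)$. In the following conditions, $j$ and $l$ range over the nonzero rows of $B$.

- **(C1)** At some point, all $\partial_jF$ are nonzero, and the gradients of $F$ and of the functions $K_{jl}=\partial_j\partial_lF/(\partial_jF\,\partial_lF)$, $j\ne l$, span a $d$-dimensional space.
- **(C2)** For each $j$, the map $w_j\mapsto F(w_j,\cdot)$ is injective on $\mathbb R$.

The ratios $K_{jl}$ are familiar from web geometry. Call a transformation *smooth* if it is $C^1$ with almost everywhere nonzero derivative.

**Theorem 5.** *Let $m(X)=g(B^T\phi(X))$.*

*(a) Suppose (C1), (C2) and Assumption 1 hold, and $\phi_j(X_j)$ is an interval variable for $j\notin\mathcal K_B$. Then $\sigma_{B,\phi}$ is the minimal member of $\mathcal R$.*

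*(b) Suppose (C1) and (C2) hold and $\phi_j$ is smooth for $j\notin\mathcal K_B$. Let $P_X$ be equivalent to Lebesgue measure on a connected open set $\Omega$. Assume that, for each $j$, any two nonempty sections $\{x_{-j}:(s,x_{-j})\in\Omega\}$ intersect. Then $\sigma_{B,\phi}$ is contained in every FSDR σ-field $\sigma_{C,\psi}$ for which $\psi_j$ is smooth for all $j\in\mathcal J_C$.*

*(c) If $B$ has at least two nonzero rows and $k\ge2$, then (C1) and (C2) hold for Lebesgue almost every polynomial $g$ of degree at most $k$.*

The support condition in (b) is the version for open sets of Assumption 2 of [5]. It includes balls.

### 3.3. Examples

All three obstructions occur. Property (P) holds for $Y=\sin(X_1+X_2)+\epsilon$ with standard Gaussian $X$, and (L) holds for (2). Property (M) holds when $m$ is the cross-ratio of $e^{\mathrm iX_1},\ldots,e^{\mathrm iX_4}$ and the $X_j$ are independent and uniform on $(j-1,j)$.

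We can also decide existence in $\mathcal R$ for the five simulation models of [5].

- Model 1 is (2), so there is no minimal σ-field.
- Models 2 and 3 have charts with $F=w_1+w_2$ and $F=w_1w_2$, which satisfy Assumption 2(b). With two active predictors, every shift system has $\partial_1G=-\partial_2G\ne0$ almost everywhere. This excludes (L) and (M), so the minimal σ-field exists.
- Model 4 has one active predictor and hence no shift system. The minimal σ-field exists.
- Model 5 has $m=(W_1+\cdots+W_5)(W_6+\cdots+W_{10})$ with bounded interval variables $W_j$. By adding constants that sum to zero within each factor, we can give each $W_j$ a fixed sign. The variables $\log|W_j|$ for $j\le5$ and $-\log|W_j|$ for $j>5$ then form a shift system. So does $(W_1,-W_2)$. Thus $X_1$ has inequivalent scales, and there is no minimal σ-field.

## 4. Discussion

Existence of the minimal FSDR σ-field depends on the regression as well as on the predictor distribution. Theorem 5 shows that the estimation target proposed in [5] is well defined for generic polynomial links, while Section 3.3 shows that ordinary ratios and products can leave it undefined.

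Three limitations remain. First, our nonexistence results apply to all of $\mathcal A$, but our existence results concern regular pairs. We do not characterize existence when transformations with singular laws are admitted.

Second, the criterion of Theorem 2 needs Assumption 1. Let $X$ be uniform on $\{x_1,x_2>0,\ x_1+x_2<1\}$ and let $m=X_1+X_2$. Then $\sigma(X_1+X_2)$ is minimal. Yet $X_1+I(X_1<1/2)$ is a second scale, since $m$ is the fractional part of its sum with $X_2$. For such supports we have only the sufficient condition of Theorem 5(b).

Third, our results are at the population level, and we do not study estimation.

## Appendix A: Proofs of the theorems and propositions

Under Assumption 1, all assertions involve only $m$ and the null sets of $P_X$. We may therefore take the $X_j$ to be independent. To *freeze* a variable is to fix it outside an exceptional null set supplied by Fubini's theorem.

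### A.1. Proof of Proposition 1

*Proof.* Freeze $X_{-j}$ in an identity $B^T\phi(X)=f(C^T\psi(X))$. For $j\notin\mathcal K_B$, this shows that $j\notin\mathcal K_C$ and that $\phi_j=\theta_j(\psi_j)$ for some $\theta_j$.

Let $b\in span(B)$, and let $n\in\ker C^T$ be supported on $\mathcal J_C$. For each small $t$,
$$\sum_{j\in\mathcal J_C\setminus\mathcal K_B}b_j\{\theta_j(v_j+tn_j)-\theta_j(v_j)\}=0\tag{4}$$
almost everywhere on the box where all terms are defined. The terms involve separate variables, so each is almost everywhere constant.

Given $j\in\mathcal J_C\setminus\mathcal K_B$, choose $b$ and $n$ with $b_jn_j\ne0$. Then $\theta_j(v+h)-\theta_j(v)=\kappa(h)$ for small $h$ and almost every $v$. The function $\kappa$ is locally additive. It is continuous at zero because translation is continuous in measure. Hence $\kappa(h)=\alpha_jh$, and $\theta_j(v)-\alpha_jv$ is almost everywhere constant. Nondegeneracy gives $\alpha_j\neq0$.

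Now (4) gives $B^T\mathrm{diag}(\alpha)n=0$. The same holds for $n=e_k$ with $k\in\mathcal K_C$, and these two kinds of vectors span $\ker C^T$. □

### A.2. Proof of Theorems 2 and 3

*Proof.* We use two lemmas, proved in A.2.1 and A.2.2.

**Lemma 1.** *(i) If $m(X)$ is a function of $(\xi(X_j),X_{-j})$, then $\zeta_j(X_j)$ is a function of $\xi(X_j)$.*

*(ii) If $m(X)$ is a function of $(X_j,Z)$, where $Z$ is a function of $X_{-j}$, then it is a function of $(\zeta_j(X_j),Z)$.*

*(iii) If all additive scales of $X_j$ are equivalent, then each of them generates $\sigma(\zeta_j(X_j))$.*

**Lemma 2.** *Let $f(u,y)$ be Borel, where $u$ ranges over an open box $I$ with Lebesgue measure and $y$ over a probability space. Let $N(f)$ be the set of $n$ such that, for every $t$, $f(u+tn,y)=f(u,y)$ almost everywhere on $\{u,u+tn\in I\}$. Then $N(f)$ is a linear subspace, and $f$ is almost everywhere a function of $(u\bmod N(f),y)$.*

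We first relate scales to shift systems. For a regular pair $(C,\psi)$, write $m(X)=f(\psi_{\mathcal J_C}(X),X_{\mathcal J_C^c})$. The space $N(f)$ contains the restriction to $\mathcal J_C$ of each $n\in\ker C^T$. It also contains $e_k$ for inactive $k\in\mathcal J_C$. By Lemma 2,
$$(\psi_j(X_j)/n_j)_{j\in J},\qquad J=\{j\text{ active}:n_j\ne0\},\tag{5}$$
is a shift system whenever $J\neq\varnothing$. After a common rescaling, every scale therefore belongs to a shift system.

Conversely, a shift system has $|J|\ge2$, since its indices are active. It defines a regular pair whose kernel is spanned by the indicator vector $\mathbf 1_J$ and the inactive $e_k$. Its members are therefore scales.

*Necessity.* Suppose an FSDR σ-field $\sigma_{B,\phi}$ lies below all members of $\mathcal R$. An active $j$ is not in $\mathcal K_B$. By Proposition 1, every scale of $X_j$ is an affine function of $\phi_j(X_j)$, so all its scales are equivalent.

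*Sufficiency.* Let $\mathcal J^*$ be the set of indices having a scale, and choose a scale $\phi_j^*(X_j)$ for each. Let $\mathcal I^*$ contain the other active indices, and put $\phi_i^*=\zeta_i$ for $i\in\mathcal I^*$. By Lemma 1(iii), $\phi_j^*$ and $\zeta_j$ generate the same σ-field for every active $j$. Applying Lemma 1(ii) to each coordinate in turn gives
$$m(X)=f^*(\phi^*_{\mathcal J^*}(X),\phi^*_{\mathcal I^*}(X)).$$
Choose $B^*$ so that $\ker B^{*T}$ is spanned by $N(f^*)\subseteq\mathbb R^{\mathcal J^*}$ and the inactive $e_k$. By Lemma 2, $(B^*,\phi^*)$ satisfies (1). It is regular because $\mathcal J_{B^*}\subseteq\mathcal J^*$, and $\mathcal K_{B^*}$ is exactly the inactive set.

Let $(C,\psi)$ be regular and normalized as in Theorem 3, and let $n\in\ker C^T$. By (5), setting the inactive entries of $n$ to zero gives a vector of $N(f^*)$. Thus $\ker C^T\subseteq\ker B^{*T}$, which is the first inclusion in (3). Letting $(C,\psi)$ vary also shows that $\mathcal J_{B^*}=\mathcal J^*$. The other inclusions in (3) follow from Lemma 1(i).

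For $b\in span(B^*)$, put $b'=b-\sum_{i\in\mathcal I_C}b_ie_i$. Then $b'\in span(C)$, and $b'$ is supported on the active part of $\mathcal J_C$. Hence
$$b^T\phi^*(X)=b'^T\psi(X)+\sum_{i\in\mathcal I_C}b_i\phi_i^*(X_i)\tag{6}$$
is $\sigma_{C,\psi}$-measurable. This proves minimality.

Equality throughout (3) makes the two σ-fields equal. Conversely, if they are equal, Proposition 1 gives $\mathrm{rank}(C)\le\mathrm{rank}(B^*)$ and the reverse coordinate inclusions. □

#### A.2.1. Proof of Lemma 1

*Proof.* Part (i) follows from Fubini's theorem. For (ii), write $m(X)=f(X_j,Z)$. Draw $X_j'$ from the conditional law of $X_j$ given $\zeta_j(X_j)$, conditionally independently of $X$. Then
$$m(X)=m(X_j',X_{-j})=f(X_j',Z)\quad\text{almost surely}.$$
Apply $\arctan$ to each component and integrate out $X_j'$.

For (iii), let $U$ be a scale. By (i), $\zeta_j(X_j)=c(U)$ for some $c$. Suppose $U$ is not a function of $c(U)$, and let $\nu_s$ be its conditional law given $c(U)=s$. We construct a Borel map $\tau$ such that $\tau(U)$ and $U$ have equivalent laws and
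$$c(\tau(U))=c(U),\qquad 0<P\{\tau(U)=U\}<1.$$

Suppose first that $\nu_s$ has a nonzero atomless part with positive probability. Map that part to the uniform law by its normalized distribution function, exchange $(0,1/3)$ and $(1/3,2/3)$ by translation, and map back by the quantile function. Leave the atoms fixed.

Otherwise $\nu_s$ is almost surely purely atomic. Then $c(U)$ is atomless, because $U$ is. Choose a set of values $s$, with probability strictly between zero and one, on which $\nu_s$ has at least two atoms. On this set exchange the two heaviest atoms, breaking ties by position. Both constructions are Borel in $s$ and have the required properties.

Write $m(X)=f(U,X_{-j})$ using a regular pair in which $U$ is a scale. By (ii), $f(u,x_{-j})$ agrees almost everywhere with a function of $(c(u),x_{-j})$. Hence $m(X)=f(\tau(U),X_{-j})$, so $\tau(U)$ is also a scale. An affine map that fixes a set of positive measure is the identity. The two scales are therefore inequivalent, a contradiction. □

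#### A.2.2. Proof of Lemma 2

*Proof.* This is the convexity argument behind the existence of the central subspace. After applying $\arctan$, assume that $f$ is bounded. Let $f_k$ be its convolution in $u$ with a standard mollifier of radius $1/k$, defined on the correspondingly smaller box.

If $n\in N(f)$, then $\partial_nf_k(\cdot,y)=0$ for almost every $y$. The same holds for $n$ in the linear span $N$ of $N(f)$. By convexity, $f_k$ is a function of $(u\bmod N,y)$, and so is its almost everywhere limit $f$. This also gives $N\subseteq N(f)$. □

### A.3. Proof of Theorem 4

*Proof.* We use three lemmas, proved in A.3.1–A.3.3. The derivative of a function on a compact subset of $\mathbb R$ is taken relative to that set.

**Lemma 3.** *Let $(W,F)$ be a chart and $(U_j)_{j\in J}$ a shift system. Put $U_k=W_k$ for $k\notin J$.*

*(i) There is a chart $(U,G)$ with $G$ constant in the direction $\mathbf 1_J$. It is analytic if $F$ is. For $j\in J$, the map $u_j\mapsto G(u_j,\cdot)$ is locally injective.*

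*(ii) For $j\in J$, the point $(U_j,W_j)$ almost surely lies on the graph of one of countably many continuous, strictly monotone functions on compact sets, called branches. The derivative of such a branch at $U_j$, written $dW_j/dU_j$, is almost surely finite, nonzero and of the form $a_j(W_j)$. Moreover,*
$$\sum_{j\in J}a_j(w_j)\partial_jF(w)=0\quad\text{almost everywhere}.\tag{7}$$

**Lemma 4.** *Suppose no shift system satisfies (L) or (M), and let $(U,G)$ be as in Lemma 3. If Borel functions $a_j$ satisfy*
$$\sum_{j=1}^pa_j(u_j)\partial_jG(u)=0\quad\text{almost everywhere},\tag{8}$$
*then $a_j$ is almost everywhere affine for each $j\in J$.*

**Lemma 5.** *Under Assumption 2, let $U_j$ and $V_j$ be members of two shift systems, with $dU_j/dV_j=1$. In case (b), $U_j-V_j$ is constant. In case (a), either it is constant or the system containing $U_j$ satisfies (P).*

*Each obstruction gives inequivalent scales.* Under (L), put $Z_j=e^{U_j}$. In these coordinates the link is constant in the direction $b$, so $(Z_j/b_j)_{b_j\ne0}$ is a shift system. Both $U_j$ and $e^{U_j}$ are then scales whenever $b_j\neq0$.

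Under (M), we have $\sum_{j\in J}(2+\cos u_j)\partial_jG=0$. Hence the variables $\int_0^{U_j}(2+\cos s)^{-1}ds$ form a shift system, and they are not affine in the $U_j$.

Under (P), the extended link is locally constant in the direction $\mathbf 1_J$ outside a discrete family of hyperplanes $\{u_j=\text{constant}\}$. By continuity it is constant in that direction throughout. For any $c$, we may thus replace $U_j$ by its representative modulo $\omega$ in $[c,c+\omega)$. This is an interval variable because $|I_j|\ge\omega$. Values of $c$ that differ modulo $\omega$ give inequivalent scales.

In each case Theorem 2 gives nonexistence.

*There are no other obstructions.* Suppose (L) and (M) never hold, and let $U_j,V_j$ be two scales of $X_j$. Extend their shift systems to charts by Lemma 3(i). Apply Lemma 3(ii) to each chart and the other system, and then apply Lemma 4. This gives
$$dU_j/dV_j=\alpha U_j+\beta,\qquad dV_j/dU_j=\alpha'V_j+\beta'.$$
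Almost surely, $(U_j,V_j)$ is a nonisolated point of the intersection of a branch of each kind. The two derivatives are therefore reciprocal. Consequently some branch $u=\theta(v)$ satisfies, on a set of positive measure,
$$\theta'=\alpha\theta+\beta,\qquad(\alpha\theta+\beta)(\alpha'v+\beta')=1.$$
Differentiating the second identity gives $\alpha+\alpha'(\alpha\theta+\beta)=0$. Since $\theta$ is injective, $\alpha\alpha'=0$, and then $\alpha=0$.

After rescaling $V$, we have $dU_j/dV_j=1$. Lemma 5 and Theorem 2 complete the proof. □

#### A.3.1. Proof of Lemma 3

*Proof.* Let $O_j$ and $I_j$ be the ranges of $W_j$ and $U_j$, and put $I=\prod I_j$. The set $R_j=\{s\in O_j:\partial_jF(s,\cdot)\not\equiv0\}$ is open and has full measure.

*Step 1: continuous branches.* Fix $j\in J$. Freeze $X_{-j}$ at countably many values whose $W$-images are dense. This shows that the continuous function $F(W_j,\cdot)$ is almost surely a function $c_j(U_j)$ of $U_j$.

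Cover $R_j$ by countably many compact intervals $K\subset R_j$ on which $s\mapsto F(s,\cdot)$ is injective. On the event $\{W_j\in K\}$, the variable $W_j$ is a Borel function of $U_j$. Restrict this function to the set where the measure $P(U_j\in\cdot,\ W_j\in K)$ has positive density, and apply Lusin's theorem.

We obtain countably many continuous maps $\theta:E\to R_j$, with $E\subset I_j$ compact, whose graphs carry the law of $(U_j,W_j)$. They satisfy $F(\theta(s),\cdot)=c_j(s)$, and preimages of null sets under them are null. Removing a null set from each $E$, we may assume that its nonempty relatively open subsets have positive measure.

Define $\vartheta_j$ almost everywhere on $I_j$ by using the first branch available at each point. For $k\notin J$, let $\vartheta_k$ and $\theta_k$ be the identity. The value of $F$ does not depend on which branches are chosen, so $m(X)=F(\vartheta(U))$.

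*Step 2: a continuous link.* For almost every $u\in I$, the function $t\mapsto F(\vartheta(u+t\mathbf 1_J))$ is almost everywhere constant, by the definition of a shift system. This function depends continuously on $u$ for local convergence in measure, because translation does. It is therefore almost everywhere constant for every $u$. Call the constant $G(u)$.

The map $G$ is continuous, constant in the direction $\mathbf 1_J$, and equal to $F\circ\vartheta$ almost everywhere. By continuity,
$$G(u)=F(\theta_1(u_1),\ldots,\theta_p(u_p))\tag{9}$$
at every point of every product of branch domains.

*Step 3: local injectivity and monotonicity.* Suppose $G(s_n,\cdot)=G(s_n',\cdot)$ in coordinate $j\in J$, where $s_n\ne s_n'$ both tend to $s_0\in I_j$. Shifting along $\mathbf 1_J$ gives
$$G(s+s_n'-s_n,v)=G(s,v)$$
for all large $n$ and all $(s,v)$ in a fixed small box with $s$ near $s_0$. The periods tend to zero, so $G$ does not depend on $u_j$ in that box. By (9), $F$ does not depend on $w_j$ on a product of sets of positive measure. Then $\partial_jF=0$ almost everywhere on this product, a contradiction. This proves the local injectivity in (i). It also shows that every branch is locally injective.

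Now fix a branch $\theta:E\to R_j$ and $s_0\in E$. Choose $r$ and an open box $\prod K_l$, with $\theta(s_0)\in K_j$, on which $\partial_jF^r$ has a fixed nonzero sign. For $l\in J\setminus\{j\}$, choose a set $E_l$ of positive measure that some branch maps into $K_l$. Fix the coordinates outside $J$ in their intervals $K_l$.

By Steinhaus's theorem, there is a $\delta>0$ with the following property: for each $|t|<\delta$, some $v$ has both $v_l$ and $v_l+t$ in $E_l$ for all $l\in J\setminus\{j\}$. Let $E'$ be a compact neighborhood of $s_0$ in $E$, of diameter less than $\delta$, that $\theta$ maps injectively into $K_j$.

Suppose $s,s+h,s',s'+h\in E'$. Take $t=s'-s$ and a corresponding $v$. Invariance gives
$$G^r(s+h,v)-G^r(s,v)=G^r(s'+h,v+t\mathbf 1)-G^r(s',v+t\mathbf 1).$$
By (9), the sign of $\theta(s+h)-\theta(s)$ thus depends only on $h$. By compactness and injectivity, this sign is continuous on $(E'-E')\setminus\{0\}$. By Steinhaus's theorem again, that set contains an interval $(0,\eta)$, on which the sign must be constant. Hence $\theta$ is strictly monotone near $s_0$.

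Subdivide the branches so that each is strictly monotone. By Lebesgue's theorem, each has a finite derivative almost everywhere. The set where this derivative vanishes has a null image, and so is itself null.

*Step 4: differentiability.* Let $\vartheta_j'$ be the derivative of the selected branch. For a bounded measurable set $A$, the measure of $\{s\in A:s+h\notin A\}$ tends to zero with $h$. The difference quotients of $\vartheta_j$ therefore converge to $\vartheta_j'$ locally in measure.

For every $u$, every small $h$ and almost every small $t$,
$$\frac{G(u+he_j)-G(u)}h=\frac{F(\vartheta(u+t\mathbf 1_J+he_j))-F(\vartheta(u+t\mathbf 1_J))}h.$$
The right side converges in measure as $h\to0$, and the left side does not depend on $t$. Thus $\partial_jG(u)$ exists, and
$$\partial_jG(u)=\vartheta_j'(u_j+t)\,\partial_jF(\vartheta(u+t\mathbf 1_J))\quad\text{for almost every admissible }t.\tag{10}$$
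For $j\notin J$, the same formula holds without the first factor. The right side is continuous in $u$ for convergence in measure, so $G$ is $C^1$.

Differentiating (9) gives $\partial_jG(U)=(dW_j/dU_j)\,\partial_jF(W)$ almost surely, with factor one for $j\notin J$. Hence $(U,G)$ is a chart, and the derivative does not depend on the choice of branch. Since $\sum_{j\in J}\partial_jG=0$,
$$\sum_{j\in J}(dW_j/dU_j)\,\partial_jF(W)=0.$$
Freezing $X_{-j}$ and solving for the $j$th coefficient shows that it is a function of $W_j$. This proves (ii).

*Step 5: analyticity.* Let $F$ be analytic. Freezing $w_{-j}$ in (7) and solving for $a_j$ shows that $a_j$ has an analytic version on $R_j$. Define commuting operators $\Lambda_j=a_j\partial_j$ for $j\in J$ and $\Lambda_k=\partial_k$ otherwise. The right side of (10) is $(\Lambda_jF)(\vartheta(u+t\mathbf 1_J))$. Repeating Step 4 gives, for every multi-index $\gamma$,
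$$\partial^\gamma G(u)=(\Lambda^\gamma F)(\vartheta(u+t\mathbf 1_J))\quad\text{for almost every admissible }t.$$

Fix $u^0$ and a small $\varepsilon>0$. For $j\in J$, choose a compact $K_j\subset R_j$ that contains $\vartheta_j(s)$ for all $|s-u_j^0|<2\varepsilon$ outside a set of measure $\varepsilon/p$. For $k\notin J$, put $K_k=[u_k^0-\varepsilon,u_k^0+\varepsilon]$. Whenever $\|u-u^0\|_\infty<\varepsilon$, we have $\vartheta(u+t\mathbf 1_J)\in\prod K_j$ for a set of $t$ of positive measure.

On this compact product, $|\Lambda^\gamma F^r|\le C_r^{|\gamma|+1}\gamma!$. This is Cauchy's estimate for $F^r$ composed with the analytic local flows of the $\Lambda_j$. The same bound therefore holds for $\partial^\gamma G^r$ near $u^0$, so $G^r$ is analytic. □

#### A.3.2. Proof of Lemma 4

*Proof. Step 1: finite dimension and smoothness.* For an open box $Q\subseteq I$, let $\mathfrak g(Q)$ be the space of solutions of (8) on $Q$, modulo null sets. Let $R_j(Q)$ be the open set of $s\in Q_j$ for which $\partial_jG(s,\cdot)$ is not identically zero on $Q_{-j}$. It has full measure. For $j\in J$ it is all of $Q_j$, since otherwise invariance along $\mathbf 1_J$ would make $\partial_jG$ vanish on an open set.

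Freezing the other coordinates and solving (8) shows that $a_j$ has a continuous version on $R_j(Q)$. Equation (8) then holds everywhere on $\prod R_j(Q)$. Choose $u^0$ in this product so that, for every $j$, $\partial_jG\neq0$ almost everywhere on the $j$th coordinate line through $u^0$. If $a(u^0)=0$, then (8) along these lines gives $a=0$. Hence $\dim\mathfrak g(Q)\le p$.

Let $a\in\mathfrak g:=\mathfrak g(I)$, and let $Q$ be relatively compact in $I$. Small translates $a(\cdot+t\mathbf 1_J)$ belong to $\mathfrak g(Q)$, and so do their mollifications in $t$. For $j\in J$, the $j$th components of these mollifications are smooth, lie in a finite-dimensional space, and converge uniformly on $Q_j$ to $a_j$. Thus $a_j$ is $C^\infty$ for $j\in J$.

*Step 2: brackets.* Let $\mathfrak h$ consist of the elements of $\mathfrak g$ that vanish outside $J$. For $b\in\mathfrak h$ and $a\in\mathfrak g$, put
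$$[b,a]_j=b_ja_j'-b_j'a_j\quad(j\in J),\qquad [b,a]_k=0\quad(k\notin J).$$
The local flow $\gamma_t$ of $b$ acts coordinatewise and preserves $G$. Evaluating (8) at $\gamma_t(u)$ therefore gives
$$\sum_j\frac{a_j(\gamma_{t,j}(u_j))}{\gamma_{t,j}'(u_j)}\,\partial_jG(u)=0.$$
Differentiation at $t=0$ shows that $[b,a]\in\mathfrak h$. From now on allow complex coefficients, and consider the linear map $Da=[\mathbf 1_J,a]$ on $\mathfrak g$.

*Step 3: $D$ has no nonzero eigenvalue.* An eigenvector with eigenvalue $\lambda\ne0$ lies in $\mathfrak h$ and has the form $\xi=(b_je^{\lambda u_j})_{j\in J}$. If $\lambda$ is real, we can take $b$ real, and the system $(-\lambda U_j)_{j\in J}$ satisfies (L).

If $\lambda$ is not real, then
$$[\xi,\bar\xi]_j=(\bar\lambda-\lambda)|b_j|^2e^{2(\mathrm{Re}\,\lambda)u_j}.$$
By the real case, $\lambda=\mathrm i\beta$ for some real $\beta$, and $h=(|b_j|^2)_{j\in J}\in\mathfrak h$. Bracketing with $h$ multiplies the $j$th component of $\xi$ by $\mathrm i\beta|b_j|^2$.

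Let $S$ be the set on which $|b_j|$ takes one of its nonzero values. Applying a suitable polynomial in $[h,\cdot]$ gives $\xi\mathbf 1_S\in\mathfrak h$. Bracketing this element with its conjugate gives $\mathbf 1_S\in\mathfrak h$. Hence $(\beta U_j+\arg b_j)_{j\in S}$ is a shift system satisfying (M). Both cases contradict the hypothesis.

*Step 4: the degree is at most one.* The map $D$ is now nilpotent, so all components indexed by $J$ are polynomials. Suppose one has degree at least two. Applying a power of $D$ gives $q\in\mathfrak g$ with
$$q_j=\alpha_ju_j^2+\beta_ju_j+c_j\quad(j\in J),\qquad\alpha\ne0,$$
and we may take $q$ real. For a constant vector $b\in\mathfrak h$, we have $[b,Dq]_j=2\alpha_jb_j$. Starting from $\mathbf 1_J$, polynomial interpolation gives $\mathbf 1_S\in\mathfrak h$, where $S$ is the set on which $\alpha_j$ takes one of its nonzero values.

Rescale $q$ and translate the coordinates so that $q_j=u_j^2+c_j$ on $S$. Then $\mathfrak h$ contains
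$$\ell=\tfrac12[\mathbf 1_S,q]=(u_j)_{j\in S},\qquad[\ell,q]=(u_j^2-c_j)_{j\in S},\qquad[\ell,[\ell,q]]=(u_j^2+c_j)_{j\in S}.$$
It therefore contains $(\pi(u_j))_{j\in S}$ for every polynomial $\pi$ of degree at most two. In the coordinate $v=2\arctan u$,
$$\partial_v=\tfrac12(1+u^2)\partial_u,\qquad e^{\mathrm iv}\partial_v=\tfrac12(1+\mathrm iu)^2\partial_u.$$
Thus $(2\arctan U_j)_{j\in S}$ is a shift system satisfying (M), a contradiction. □

#### A.3.3. Proof of Lemma 5

*Proof.* Let $(U,G)$ and $(V,H)$ be the charts obtained by Lemma 3 from the chart in Assumption 2. Write $I_j$ and $I_j'$ for the ranges of $U_j$ and $V_j$. Freezing $X_{-j}=x$ in $F(W)=G(U)=H(V)$ gives
$$f_x(W_j)=g_x(U_j)=h_x(V_j)\quad\text{almost surely}.$$

*Case (b).* Choose $x$ and a component so that the resulting real functions $f,g,h$ have $f$ strictly monotone and $g',h'\neq0$ almost everywhere. Then $g(U_j)$ determines $W_j$. As in Step 1 of A.3.1, $W_j$ determines $G(U_j,\cdot)$. Thus, for $s,s'$ outside a null set $N$,
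$$g(s)=g(s')\ \Longrightarrow\ G(s,\cdot)=G(s',\cdot).$$

If $g$ is not strictly monotone, it fails to be locally injective at some point. It is nonconstant on every interval, so in each neighborhood of that point it takes a whole interval of values twice. Since $g$ is $C^1$, the set $g(N)$ is null. Some value is therefore taken twice outside $N$, contradicting the local injectivity in Lemma 3(i).

Hence $g$ is strictly monotone, and likewise $h$. Their images coincide, since both are open intervals whose closure is the support of $f(W_j)$. So $U_j=\theta(V_j)$ for the homeomorphism $\theta=g^{-1}\circ h$. It maps null sets to null sets because both variables are interval variables. A continuous monotone function with this property is locally absolutely continuous. Since $\theta'=1$ almost everywhere, $\theta$ is a translation.

*Case (a).* The functions $g_x$ and $h_x$ are analytic, and $U_j$ almost surely avoids the critical points of a nonconstant component of $g_x$. Inverting this component locally shows that $(V_j,U_j)$ almost surely lies on countably many analytic graphs over intervals. A graph carrying positive probability has derivative one on a set of positive measure, so it is a translation. Thus $\Delta=U_j-V_j$ has a discrete law. Translate $V_j$ so that zero is an atom.

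For each atom $c$ and almost every $x$, the identity $g_x(v+c)=h_x(v)$ holds on a set of positive measure. By analyticity it holds wherever both sides are defined. Taking $c=0$ joins $g_x$ and $h_x$ into one analytic function on $I_j\cup I_j'$.

Suppose $\Delta$ is not constant. The joined function then extends periodically to $\mathbb R$, with every atom as a period. It is nonconstant, so the atoms generate a group $\omega\mathbb Z$ with $\omega>0$. As $U_j\equiv V_j\pmod\omega$, the intervals $I_j$ and $I_j'$ have the same image modulo $\omega$, up to null sets. If $|I_j|<\omega$, then $I_j'$ is a translate of $I_j$ by a multiple of $\omega$, which forces $\Delta$ to be constant. Therefore $|I_j|\ge\omega$.

If $|I_j|>\omega$, the identity $G(u+\omega e_j)=G(u)$ holds almost everywhere on the overlap, and hence everywhere on it. If $|I_j|=\omega$, invariance along $\mathbf 1_J$ extends $G$ continuously to the two faces where $u_j$ is an endpoint. The values on these faces agree for almost every $u_{-j}$, and hence for all $u_{-j}$. In either case the periodic extension is continuous, which is (P). □

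### A.4. Proof of Theorem 5

*Proof.* (a) The nonzero rows of $B$ are exactly the active indices. Discard the others, and put $W=\phi(X)$. Then $(W,F)$ is an analytic chart.

Suppose $\Lambda=\sum_ja_j(w_j)\partial_j$ annihilates $F$ almost everywhere. As in Step 5 of A.3.1, each $a_j$ is analytic on an open set of full measure. Differentiating $\Lambda F=0$ gives, for $j\ne l$,
$$\Lambda\partial_jF=-a_j'\partial_jF,\qquad\Lambda\partial_j\partial_lF=-(a_j'+a_l')\partial_j\partial_lF.$$
Consequently $\Lambda K_{jl}=0$. The gradients in (C1) lie in $span(B)$, and by analyticity they span it almost everywhere. Thus $B^Ta(w)=0$ almost everywhere. Varying one coordinate at a time shows that $a$ is a constant vector in $\ker B^T$.

By Lemma 3, every shift system $(V_j)_{j\in J}$ therefore has $dW_j/dV_j=n_j$, where $n\in\ker B^T$ has support $J$. The family $U_j=W_j/n_j$, $j\in J$, is also a shift system, and $dU_j/dV_j=1$. It cannot satisfy (P), since two distinct sections of $F$ would then coincide, contrary to (C2). By Lemma 5, every scale of $X_j$ is affine in $W_j$, and scales exist exactly for $j\in\mathcal J_B$.

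Condition (C2) also gives $\sigma(\zeta_j(X_j))=\sigma(W_j)$. In the construction of A.2 we may thus take $\phi^*=\phi$, and then $N(f^*)=\ker B^T$. The minimal σ-field is $\sigma_{B,\phi}$.

(b) Condition on $X\in Q$, where $Q\subset\Omega$ is an open box. This leaves the conditional law of $Y$ given $X$ unchanged, and part (a) applies. The pair $(C,\psi)$ is regular on $Q$ once we temporarily replace $\psi_i$ by the identity for $i\in\mathcal I_C$.

By Theorem 3, $\psi_j$ is affine in $\phi_j$ on $Q_j$ for each active $j\in\mathcal J_C$. The coefficients agree on overlapping intervals, and the $j$th projection of $\Omega$ is connected, so they do not depend on $Q$. Normalize so that $\psi_j=\phi_j$ for these indices. Theorem 3 then gives $span(B)\subseteq span(C)$.

By the decomposition (6), it remains to show that $\phi_i(X_i)$ is a function of $\psi_i(X_i)$ for active $i\in\mathcal I_C$. Write $F(\phi(x))=h(\psi_i(x_i),x_{-i})$ almost everywhere on $\Omega$. For $s$ in a Borel set of full measure, this identity holds almost everywhere on the section at $x_i=s$.

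Suppose $s,s'$ lie in that set and $\psi_i(s)=\psi_i(s')$. Their sections share an open box, whose image under the active transformations has nonempty interior. By analyticity, $F(\phi_i(s),\cdot)=F(\phi_i(s'),\cdot)$, and (C2) gives $\phi_i(s)=\phi_i(s')$. On a Borel subset of $\mathbb R$, a Borel function that is constant on the fibers of another is a Borel function of it, by Lusin's separation theorem. This proves (b).

(c) Change basis in $\mathbb R^d$ and relabel so that the first $d$ rows of $B$ form the identity matrix. Regard the $K_{1l}$ as functions of $s=B^Tw$. The determinant of $\nabla g,\nabla K_{12},\ldots,\nabla K_{1d}$ at $s=0$ is a rational function of the coefficients of $g$. For
$$g(s)=\sum_{l=1}^ds_l+s_1\sum_{l=2}^ds_l+\tfrac12\sum_{l=2}^ds_l^2,$$
these gradients are $\mathbf 1$ and $-(\mathbf 1+e_l)$, $l=2,\ldots,d$, which are linearly independent. The determinant is therefore nonzero for almost every $g$. So is $\partial_jF(0)$ for each nonzero row $j$. This proves (C1).

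Let $F_{(k)}$ be the homogeneous part of $F$ of degree $k$. The part of $F(s,w_{-j})-F(s',w_{-j})$ of degree $k-1$ in $w_{-j}$ is
$$(s-s')\,\partial_jF_{(k)}(0,w_{-j}).$$
The second factor is linear in the coefficients of $g$. It is a nonzero polynomial when $g(z)=(c^Tz)^k$ and $c$ is orthogonal to no nonzero row of $B$, because there are at least two such rows. It thus vanishes identically only on a proper linear subspace of coefficients. This proves (C2). □

## References

[1] Cook, R. D. (1998). *Regression Graphics*. Wiley, New York.

[2] Debreu, G. (1960). Topological methods in cardinal utility theory. In *Mathematical Methods in the Social Sciences, 1959* 16–26. Stanford University Press.

[3] Dufour, J.-P. (2017). Les isomorphismes infinitésimaux des tissus de codimension 1. arXiv:1701.05557.

[4] Dufour, J.-P. and Jean, P. (1985). Rigidity of webs and families of hypersurfaces. In *Singularities and Dynamical Systems (Iraklion, 1983)* 271–283. North-Holland, Amsterdam.

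[5] Guo, H., Hou, L. and Zhu, Y. (2022). Minimal σ-field for flexible sufficient dimension reduction. *Electronic Journal of Statistics* **16** 1997–2032.

[6] Horowitz, J. L. (2001). Nonparametric estimation of a generalized additive model with an unknown link function. *Econometrica* **69** 499–513.

[7] Járai, A. (2005). *Regularity Properties of Functional Equations in Several Variables*. Springer, New York.

[8] Lee, K.-Y., Li, B. and Chiaromonte, F. (2013). A general theory for nonlinear sufficient dimension reduction: Formulation and estimation. *The Annals of Statistics* **41** 221–249.

[9] Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *Journal of the American Statistical Association* **86** 316–327.

[10] Mycielski, J. (1964). Independent sets in topological algebras. *Fundamenta Mathematicae* **55** 139–147.

[11] Wang, T., Guo, X., Zhu, L. and Xu, P. (2014). Transformed sufficient dimension reduction. *Biometrika* **101** 815–829.

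[12] Wang, T. and Zhu, L. (2018). Flexible dimension reduction in regression. *Statistica Sinica* **28** 1009–1029.

[13] Zeng, K. A. and Bura, E. (2026). Learning sufficient low-dimensional structures through conditional optimal transport. arXiv:2607.18861.
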